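# SHARP RATE CONDITIONS FOR PROPAGATION-INTEGRATED INFERENCE IN OBSERVATIONAL STUDIES WITH NETWORK INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an observational network study, a confidence interval must withstand both dependence between nodes and errors in fitted models. Suppose dependence neighborhoods have size $O(n^\eta)$, and exposure probabilities and outcome means are estimated at rates $n^{-a}$ and $n^{-b}$. The Propagation-Integrated Inference (PIN) interval of Anonymous (2027) is known to be conservative when $\eta<1/4$, $\min(a,b)>\eta$ and $a+b>1/2$. With the interval and all other assumptions unchanged, we prove that coverage is guaranteed if and only if
$$\eta<1/2,\qquad \min(a,b)>\eta/2,\qquad a+b>1/2.$$
The main tool is a concentration result for positive semidefinite quadratic forms on dependency graphs. It makes the eigenvalue-corrected network variance estimator valid for all $\eta<1/2$, although the uncorrected estimator can fail once $\eta>1/3$. Under a logistic treatment model, we also give a modified interval that is valid for all $\eta<1/2$ and $a>1/4$ without a consistent outcome model.

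## 1 INTRODUCTION

Under network interference, treating one node can change the outcomes of others (Aronow and Samii, 2017; Leung, 2022). When treatment is not randomized, the probability of each exposure must also be estimated. Anonymous (2027) proposed PIN for this setting and proved that its estimator is asymptotically normal and its interval conservative. We determine how far those guarantees extend.

There are three challenges. The *Density* challenge is to control the variance estimator when each node depends on many others. The *Rate* challenge is to find how accurate the fitted models must be at a given density. The *Outcome* challenge is that node-specific outcome means often cannot be estimated consistently at all.

For *Density*, we represent the variance estimator as the conditional variance of a Gaussian multiplier sum, and prove concentration through a central limit theorem for that sum. For *Rate*, we compare standard errors in a seminorm, which halves the exponent required of each fit. For *Outcome*, we regress on all directions in which a propensity error can propagate through the network.

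The table lists the resulting conditions for coverage.

| Result | Interval | Neighborhoods | Fitted models |
|---|---|---|---|
| Anonymous (2027), Theorem C.2 | PIN | $\eta<1/4$ | $\min(a,b)>\eta$, $a+b>1/2$ |
| Theorem 4.2 | PIN | $\eta<1/2$ | $\min(a,b)>\eta/2$, $a+b>1/2$ |
| Theorem 4.3 | modified | $\eta<1/2$ | logistic model, $a>1/4$, no outcome rate |

Theorem 5.1 shows that each inequality in the second row is necessary, including its strictness.

## 2 Network Interference

The network $A$ on $n$ nodes, the pretreatment features $H_i$ and the potential-outcome functions $Y_i(\cdot)$ are fixed. Treatments $D_j\sim\mathrm{Bernoulli}(e_j)$ are independent. We observe $Y_i=Y_i(D)$ and an exposure $T_i=T(i,D,A)$ in a fixed finite set $\mathcal T$. Write $P_nf=n^{-1}\sum_if_i$ and
$$I_i(u)=\mathbf 1\{T_i=u\},\qquad \pi_i(u)=\mathbb E I_i(u),\qquad \mu_i(u)=\mathbb E[Y_i\mid T_i=u].$$
For exposures $t\ne t'$, the estimand is $\tau=P_n\{\mu(t)-\mu(t')\}$. Put $c(u)=\mathbf 1\{u=t\}-\mathbf 1\{u=t'\}$ and $z=\Phi^{-1}(1-\alpha/2)$.

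Let $\ell_A$ be the symmetric path distance. A variable indexed by $i$ is *local* if it depends only on treatments within distance $R$ of $i$. For a bandwidth $b_n\ge 2R$, let $K_{ij}=\mathbf 1\{\ell_A(i,j)\le b_n\}$. Let $d_n$ and $\bar d_n$ be the largest and the average row sum of $K$.

Following Gao and Ding (2025), let $K^+$ be the positive part of $K$ in its spectral decomposition. It defines a seminorm
$$\|x\|_+=n^{-1}(x^\top K^+x)^{1/2}\le (d_n/n)^{1/2}\max_i|x_i|.\tag{1}$$

For a deterministic array $m=(m_i(u))$, define the oracle scores and their two scales:
$$X_i(m)=\sum_uc(u)\Big[m_i(u)+\frac{I_i(u)\{Y_i-m_i(u)\}}{\pi_i(u)}\Big]-\tau,$$
$$\sigma_n^2(m)=\operatorname{Var}\{P_nX(m)\},\qquad v_n^2(m)=\mathbb E\|X(m)\|_+^2.$$
For every $m$ we have $\sum_i\mathbb EX_i(m)=0$. We omit the argument when $m=\mu$. Then $\sigma_n^2$ is the variance used by Anonymous (2027).

## 3 Observational Network Interference: Challenges

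We first recall PIN. Its inputs are fitted exposure probabilities $\widehat\pi_i(u)$, outcome predictions $\widehat m_i(u)$ and propagation directions $\widehat U_i\in\mathbb R^r$. Set
$$\widehat h(u)=P_n\frac{I(u)}{\widehat\pi(u)},\qquad \widehat r(u)=P_n\frac{I(u)\{Y-\widehat m(u)\}}{\widehat\pi(u)}.$$
Let $\widehat B_i(u)\in\mathbb R^{r|\mathcal T|}$ equal $\widehat U_i$ in block $u$ and zero elsewhere. Define
$$\widehat q_i=\sum_u\widehat B_i(u)-\frac{\widehat B_i(T_i)}{\widehat\pi_i(T_i)\widehat h(T_i)},\qquad \widehat p_i=\widehat B_i(T_i)c(T_i)\{Y_i-\widehat m_i(T_i)\},\qquad \widehat\Omega=P_n\widehat B(T)\widehat B(T)^\top,$$
$$\Lambda_{ij}=\tfrac12(\widehat q_i^\top\widehat\Omega^\dagger\widehat p_j+\widehat q_j^\top\widehat\Omega^\dagger\widehat p_i),\qquad \Lambda_{i\cdot}=\frac1{n-1}\sum_{j\ne i}\Lambda_{ij},\qquad \widehat\Delta=\frac1n\sum_i\Lambda_{i\cdot}.$$
The point estimator is
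$$\widehat\tau_{\rm PIN}=\sum_uc(u)\{P_n\widehat m(u)+\widehat r(u)/\widehat h(u)\}+\widehat\Delta.$$
Its node-level score, scaled here by $n$, is
$$\widehat s_i=\sum_uc(u)\{\widehat m_i(u)-P_n\widehat m(u)\}+\frac{c(T_i)\{Y_i-\widehat m_i(T_i)-\widehat r(T_i)/\widehat h(T_i)\}}{\widehat\pi_i(T_i)\widehat h(T_i)}+2(\Lambda_{i\cdot}-\widehat\Delta).$$
Let $\Gamma_{ij}=\Lambda_{ij}-\Lambda_{i\cdot}-\Lambda_{j\cdot}+\widehat\Delta$ for $i\ne j$, and $\Gamma_{ii}=0$. The standard error is
$$\widehat{\rm SE}_{\rm PIN}=\|\widehat s\|_++\Pi_n,\qquad \Pi_n=\frac{\{2\operatorname{tr}(\Gamma K^+\Gamma K^+)\}^{1/2}}{n(n-1)}.$$

Existing results on network variance estimation include those of Kojevnikov et al. (2021), Leung (2022) and Gao and Ding (2025), who allow dependence of unbounded range. Their conditions count quadruples of nearby nodes. If $b_n=2$ and all two-step neighborhoods have size $d_n$, Assumption 6(d) of Gao and Ding requires $d_n=o(n^{1/3})$. The self-normalized Berry–Esseen bound of Cai et al. (2026, Theorem 2.2) requires at least this much when the summands have order one and their sum has variance of order $n$.

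Yap (2026) studies eigenvalue truncation through a band-limited approximation, and Park and Wager (2026) construct variance estimators that are conservative in expectation. For observational data, Leung and Loupos (2022) and Ogburn et al. (2024) work with random outcome models. Heng et al. (2026) handle unknown propensities by taking unions of known-propensity intervals. Normality of an unstudentized sum for $\eta<1/2$ follows from Janson (1988). To our knowledge, validity of the $K^+$ standard error over that whole range has not been shown, even with known propensities.

**Density.** The matrix $K^+$ need not be sparse, and its entries can have order $d_n^{1/2}$. Anonymous (2027) bounds the variance of $X^\top K^+X$ by $O(nd_n^4)$, which leads to $\eta<1/4$. For $K$ itself the variance can have order $nd_n^3$ (Appendix D.4). An argument reaching $\eta<1/2$ must therefore use more than the size of the kernel.

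**Rate.** Comparing fitted and oracle variances to additive accuracy $o_p(1/n)$ leads to $\min(a,b)>\eta$. Coverage needs only relative accuracy of the standard error.

**Outcome.** Within each fold, the PIN predictions are affine in $\widehat U_i$. Uniform convergence to $\mu_i(u)$ therefore excludes most node-specific heterogeneity.

## 4 Sharp Guarantees for Propagation-Integrated Inference

### 4.1 Step 1: Concentration of the Network Variance

A *dependency graph* for $X_1,\dots,X_n$ is a graph on the indices such that disjoint sets with no edge between them index independent families.

**Proposition 4.1.** *For each $n$, let $X\in\mathbb R^n$ have $|X_i|\le B$ and a dependency graph whose closed neighborhoods have size at most $d$. Let $W$ be deterministic and positive semidefinite, with*
$$\|W\|_{\rm op}\le d,\qquad \max_i\sum_jW_{ij}^2\le d.\tag{2}$$
*Suppose $B$ and $\delta>0$ are fixed and $\mathbb E X^\top WX\ge n^\delta d^2$. Then*
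$$X^\top WX\big/\mathbb E X^\top WX\xrightarrow{p}1.$$

The kernel $K^+$ satisfies (2) with $d=d_n$ on every network. The proposition allows arbitrary means and requires no relation between the support of $W$ and the graph. Appendix A contains the proof.

### 4.2 Step 2: Coverage of the PIN Interval

Assumptions A.1 and A.2 require overlap, bounded outcomes, local outcomes and exposures, and $d_n\le Cn^\eta$. Assumptions B.1 and B.2 require bounded fitted arrays from a class with polynomial covering numbers, with uniform errors $O_p(n^{-a})$ and $O_p(n^{-b})$. These are the assumptions of Anonymous (2027), without the restriction $\eta<1/4$.

**Theorem 4.2.** *Suppose Assumptions A.1, A.2, B.1 and B.2 hold with*
$$\eta<1/2,\qquad \min(a,b)>\eta/2,\qquad a+b>1/2.\tag{3}$$

*(i) If $\liminf nv_n^2>0$, then $\widehat{\rm SE}_{\rm PIN}/v_n\xrightarrow{p}1$ and, for every $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}\Pr\{|\widehat\tau_{\rm PIN}-\tau|\le z\,\widehat{\rm SE}_{\rm PIN}\}\ge1-\alpha.$$

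*(ii) If $\liminf n\sigma_n^2>0$, then also $(\widehat\tau_{\rm PIN}-\tau)/\sigma_n\xrightarrow{d}N(0,1)$.*

*More generally, fix $s\in[0,1)$ and replace the factor $n$ in the two lower bounds by $n^{1-s}$. Then both statements hold with (3) replaced by*
$$\eta<(1+s)/2,\qquad \min(a,b)>(\eta-s)/2,\qquad a+b>(1-s)/2.$$

Since $v_n\ge\sigma_n$, part (i) also weakens the earlier assumption $\liminf n\sigma_n^2>0$. This matters when the exposure determines the outcome, because then $Y_i=\mu_i(T_i)$ and $\sigma_n=0$. Appendix B contains the proof.

### 4.3 Step 3: Removing the Outcome Rate

Suppose $\operatorname{logit}e_j=H_j^\top\beta_0$, and let $\pi_i(u;\beta)$ be the exposure probability under coefficient $\beta$. To first order, a coefficient error reaches node $i$ through the *tangent directions* $\nabla_\beta\log\pi_i(u;\beta)$. For example, when $T_i$ indicates a treated neighbor,
$$\nabla_\beta\log\pi_i(0;\beta)=-\sum_jA_{ij}e_j(\beta)H_j.$$

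Let $Z_i(u;\beta)$ be features whose span contains the tangent directions. Given an estimate $\widehat\beta$, put $\widehat\pi_i(u)=\pi_i(u;\widehat\beta)$ and $\widehat Z_i(u)=Z_i(u;\widehat\beta)$. Regress $Y_i$ on $\widehat Z_i(u)$ with weights $I_i(u)/\widehat\pi_i(u)$, and let $\widehat m_i(u)$ be the fitted value at each node. Define
$$\widehat\psi_i=\sum_uc(u)\Big[\widehat m_i(u)+\frac{I_i(u)\{Y_i-\widehat m_i(u)\}}{\widehat\pi_i(u)}\Big],\tag{4}$$
$$\widehat\tau_{\rm tan}=P_n\widehat\psi,\qquad \widehat{\rm SE}_{\rm tan}=\|\widehat\psi-\widehat\tau_{\rm tan}\mathbf 1\|_+.$$
Choosing the outcome fit to cancel the propensity derivative is the idea of bias-reduced doubly robust estimation for independent data (Vermeulen and Vansteelandt, 2015; Tan, 2020). We apply it to propagated exposure probabilities.

Let $m^*(u)$ be the least-squares projection of $(\mu_i(u))_{i\le n}$ on $(Z_i(u;\beta_0))_{i\le n}$.

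**Theorem 4.3.** *Suppose Assumptions A.1, A.2, C.1 and C.2 hold with $\eta<1/2$, and $\|\widehat\beta-\beta_0\|=O_p(n^{-a})$ with $a>1/4$. Then statements (i) and (ii) of Theorem 4.2 hold for $\widehat\tau_{\rm tan}$ and $\widehat{\rm SE}_{\rm tan}$, with $v_n(m^*)$ and $\sigma_n(m^*)$ in place of $v_n$ and $\sigma_n$.*

The projection $m^*$ need not be close to $\mu$, and no sample splitting is used. Rates slower than $n^{-1/2}$ arise naturally here. For the treated-neighbor exposure on a network of degree $n^\eta$, overlap forces treatment to be rare. If the Fisher information then has order $n^{1-\eta}$, maximum likelihood gives $a=(1-\eta)/2$, which exceeds $1/4$ exactly when $\eta<1/2$. Appendix C contains the proof.

## 5 Counterexamples

**Theorem 5.1.** *Suppose $\eta\ge0$ and $a,b>0$ violate at least one inequality in (3). For any $\alpha,\kappa\in(0,1)$, there are instances with $n\to\infty$ that satisfy Assumptions A.1, A.2, B.1 and B.2 and have $\liminf n\sigma_n^2>0$, but for which*
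$$\limsup\Pr\{|\widehat\tau_{\rm PIN}-\tau|\le z\,\widehat{\rm SE}_{\rm PIN}\}\le\kappa.$$

Thus (3) is exactly the region in which these assumptions guarantee coverage. The three boundaries have different causes. At $\eta=1/2$, rare shocks shared by large neighborhoods break the normal approximation. At $a+b=1/2$, the familiar product bias of doubly robust estimators matches the standard error. At $\min(a,b)=\eta/2$, the fits can overfit noise shared within neighborhoods.

The next result shows that the eigenvalue correction is needed. It also shows that no procedure can extend both the coverage and the length conclusions of Theorem 4.3 past $\eta=1/2$.

**Proposition 5.2.** *(i) For $\eta\in(1/3,1/2)$, there are networks with $d_n=O(n^\eta)$ and bounded centered local variables $X_i$ such that $\operatorname{Var}\sum_iX_i=n/2$ and $\Pr(X^\top KX<0)\to1/2$.*

*(ii) Let $\eta\in(1/2,1)$ and $\alpha<1/2$. There are two sequences of instances satisfying A.1, A.2, C.1 and C.2, with the same network and the same known propensities, such that $\liminf n\sigma_n^2(m^*)>0$ in both and $v_n(m^*)\le2n^{-1/2}$ in the first. Any interval with asymptotic coverage $1-\alpha$ in both has, in the first, length at least $cn^{\eta-1}$ with probability bounded away from zero.*

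Appendix D gives the constructions.

## 6 Discussion

The PIN interval tolerates neighborhoods of size $n^\eta$ for every $\eta<1/2$, twice the earlier exponent, and the individual rate exponent required of each fit falls from $\eta$ to $\eta/2$. A tangent regression removes the outcome rate under a logistic treatment model.

The necessity result concerns the class of fitted arrays allowed by the assumptions, so a particular learner may do better. Our conditions are stated in exponents and leave open cases such as $d_n=\sqrt n/\log n$. The radius $R$ may grow with $n$, but we do not treat interference that only decays with distance. All results are asymptotic, and we report no simulations.

## A The Network Variance: Derivation, Theory and Proof

Throughout the appendices, $c$ and $C$ denote positive constants that do not depend on $n$.

### A.1 Derivation

The row sums of $K$ give $\|K^+\|_{\rm op}\le\|K\|_{\rm op}\le d_n$. Since $(K^+)^2\preceq K^2$,
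$$\sum_j(K^+_{ij})^2\le(K^2)_{ii}\le d_n.$$
Hence $K^+$ satisfies (2).

Let $g\sim N(0,W)$ be independent of $X$. Given $X$, the sum $g^\top X$ is normal with variance $X^\top WX$. We condition on $g$ instead and show that the sum is asymptotically normal with a deterministic variance. Comparing the two descriptions forces $X^\top WX$ to concentrate.

The link between normal projections and concentrated norms is classical (Diaconis and Freedman, 1984; for the converse, Dümbgen and Del Conte-Zerial, 2013). The work here lies in the cumulant bound (A.2). It is useful only at high orders, which suffices by the following result.

**Janson's theorem** (Janson, 1988, Theorem 1). *Let $S_n$ have finite moments of all orders, with $\mathbb ES_n\to0$ and $\operatorname{Var}S_n\to\rho^2<\infty$. If, for some $k_0\ge3$, the cumulants satisfy $\operatorname{cum}_k(S_n)\to0$ for every $k\ge k_0$, then $S_n\xrightarrow{d}N(0,\rho^2)$.*

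The case $\rho=0$ is Chebyshev's inequality.

Let $G$ be the adjacency matrix of a dependency graph, with ones on the diagonal. A joint cumulant vanishes when its arguments split into two independent families. For $|X_i|\le B$, it follows that
$$|\operatorname{cum}(X_{i_1},\dots,X_{i_k})|\le C_{k,B}\sum_{\mathcal S}\prod_{\{p,q\}\in\mathcal S}G_{i_pi_q},\tag{A.1}$$
where $\mathcal S$ ranges over trees on $\{1,\dots,k\}$. For each tree, the product sums to at most $nd^{k-1}$ over $(i_1,\dots,i_k)$.

### A.2 Conditions

**Assumption A.1.** The treatments are independent. For a fixed $\epsilon>0$, $\pi_i(u)\ge\epsilon$ for all $i,u$. All potential outcomes are bounded in absolute value by $C$.

**Assumption A.2.** The variables $T_i$ and $Y_i$ are local. The radius $R$ and bandwidth $b_n\ge2R$ are deterministic, and $d_n\le Cn^\eta$.

If $K_{ij}=0$, the balls of radius $R$ around $i$ and $j$ are disjoint. Thus $K$ gives a dependency graph for any array of local variables.

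### A.3 Theoretical Result

**Proposition A.1.** *Under Assumptions A.1 and A.2, let $X_i$ be uniformly bounded local variables with $\sum_i\mathbb EX_i=0$. Put $\sigma^2=\operatorname{Var}P_nX$ and $v^2=\mathbb E\|X\|_+^2$. Then $v\ge\sigma$, and the following hold for any fixed $\delta>0$.*

*(i) Suppose $nv\ge n^\delta d_n$ and*
$$\widehat\tau-\tau=P_nX+o_p(v),\qquad \widehat{\rm SE}=\|X\|_++o_p(v).$$
*Then $\widehat{\rm SE}/v\xrightarrow{p}1$ and $\liminf\Pr\{|\widehat\tau-\tau|\le z\,\widehat{\rm SE}\}\ge1-\alpha$.*

*(ii) If $n\sigma\ge n^\delta d_n$, then $P_nX/\sigma\xrightarrow{d}N(0,1)$.*

### A.4 Proof

*Proof of Proposition 4.1.* Write $Q=X^\top WX$, $\bar Q=\mathbb EQ$, $\Sigma=\operatorname{Cov}X$ and $\bar x=\mathbb EX$. Then
$$\bar Q=\operatorname{tr}(W\Sigma)+\bar x^\top W\bar x.$$
Set $s_n=\operatorname{tr}(W\Sigma)/\bar Q\in[0,1]$ and $S=g^\top(X-\bar x)/\bar Q^{1/2}$.

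**The conditional variance.** Given $g$, the variable $S$ has mean zero and variance $g^\top\Sigma g/\bar Q$. The expectation of this variance is $s_n$. Since $\|\Sigma\|_{\rm op}\le B^2d$,
$$\operatorname{Var}\frac{g^\top\Sigma g}{\bar Q}=\frac{2\operatorname{tr}\{(W^{1/2}\Sigma W^{1/2})^2\}}{\bar Q^2}\le\frac{2B^2d^2}{\bar Q}\to0.$$

**The conditional cumulants.** We claim that, for each fixed $k\ge3$,
$$\mathbb E\big[\operatorname{cum}_k(g^\top X\mid g)^2\big]\le C_{k,B}\,n^2d^{2k}.\tag{A.2}$$
Expand both cumulant factors by multilinearity and integrate over $g$ using Wick's formula. Only then take absolute values and apply (A.1). This bounds the left side by $C_{k,B}$ times the largest of the sums
$$J=\sum_{\mathbf i\in[n]^{2k}}F(\mathbf i)\prod_{\{p,q\}\in\mathcal M}|W_{i_pi_q}|,\qquad F(\mathbf i)=\prod_{\{p,q\}\in\mathcal S\cup\mathcal S'}G_{i_pi_q}.$$
Here $\mathcal S$ and $\mathcal S'$ are trees on the first and last $k$ positions, and $\mathcal M$ is a perfect matching of all $2k$ positions. By Cauchy–Schwarz,
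$$J^2\le\Big(\sum_{\mathbf i}F(\mathbf i)\Big)\Big(\sum_{\mathbf i}F(\mathbf i)\prod_{\{p,q\}\in\mathcal M}W_{i_pi_q}^2\Big).$$
The first factor is at most $n^2d^{2k-2}$.

For the second factor, note that the multigraph $\mathcal S\cup\mathcal S'\cup\mathcal M$ has at most two components. The matching is acyclic, so it extends to a spanning forest with the same components. Discard the factors $G_{i_pi_q}\le1$ outside this forest. Each remaining edge carries either $G$ or the matrix $(W_{ij}^2)$. Both are symmetric and nonnegative, with row sums at most $d$.

Summing over one leaf at a time therefore costs at most $d$ per edge and $n$ per component. The second factor is at most $n^2d^{2k}$, which proves (A.2). Consequently,
$$\mathbb E[\operatorname{cum}_k(S\mid g)^2]\le C_{k,B}\,n^{2-\delta k}\to0\qquad\text{for every }k>\max(2,2/\delta).$$

**The conditional limit.** Put the multipliers for all $n$ on one probability space. By diagonalization, every subsequence has a further subsequence along which $s_n$ converges and, almost surely, $\operatorname{Var}(S\mid g)-s_n$ and all the above conditional cumulants tend to zero. Janson's theorem applies along that subsequence to almost every realization of the multipliers. Therefore, for each real $y$,
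$$\mathbb E[e^{\mathrm iyS}\mid g]-e^{-y^2s_n/2}\to0$$
in probability along the full sequence. The difference is bounded, so it also tends to zero in $L^1$.

**Reversing the conditioning.** The variable $g^\top\bar x/\bar Q^{1/2}$ has law $N(0,1-s_n)$. Hence
$$\mathbb Ee^{-y^2Q/(2\bar Q)}=\mathbb Ee^{\mathrm iyg^\top X/\bar Q^{1/2}}=e^{-y^2s_n/2}e^{-y^2(1-s_n)/2}+o(1)=e^{-y^2/2}+o(1).$$
Taking $y^2=2$ and $y^2=4$ gives $\mathbb E(e^{-Q/\bar Q}-e^{-1})^2\to0$. Thus $Q/\bar Q\xrightarrow{p}1$. □

*Proof of Proposition A.1.* The covariance matrix $\Sigma$ vanishes wherever $K$ does. Both $K^+$ and $K^+-K$ are positive semidefinite, so
$$n^2v^2\ge\operatorname{tr}(K^+\Sigma)\ge\operatorname{tr}(K\Sigma)=n^2\sigma^2.$$

For (i), Proposition 4.1 gives $\|X\|_+/v\xrightarrow{p}1$, and hence $\widehat{\rm SE}/v\xrightarrow{p}1$. By (A.1),
$$|\operatorname{cum}_k(P_nX/v)|\le C_k\,nd_n^{k-1}/(nv)^k\le C_k\,n^{1-\delta k}.$$
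Every subsequence has a further subsequence on which $\sigma/v\to\rho\in[0,1]$. Along it, the theorems of Janson and Slutsky give $(\widehat\tau-\tau)/\widehat{\rm SE}\xrightarrow{d}N(0,\rho^2)$. This limit assigns probability at least $1-\alpha$ to $(-z,z)$, proving coverage.

The same cumulant bound with $\sigma$ in place of $v$ proves (ii). □

## B Coverage of the PIN Interval: Derivation, Theory and Proof

### B.1 Derivation

Define $\widehat\psi$ by (4), now using the PIN fits. Then
$$\widehat\tau_{\rm PIN}=P_n\widehat\psi+\sum_uc(u)\{1/\widehat h(u)-1\}\widehat r(u)+\widehat\Delta.\tag{B.1}$$
For any array $m$, suppressing $i$ and $u$,
$$\begin{aligned}&\Big\{\widehat m+\frac{I(Y-\widehat m)}{\widehat\pi}\Big\}-\Big\{m+\frac{I(Y-m)}{\pi}\Big\}\\&\quad=I\Big(\frac1{\widehat\pi}-\frac1\pi\Big)(Y-m)+\Big(1-\frac I\pi\Big)(\widehat m-m)-I\Big(\frac1{\widehat\pi}-\frac1\pi\Big)(\widehat m-m).\end{aligned}\tag{B.2}$$
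Write $\gamma_n=(\bar d_n/n)^{1/2}$, $L_n=(\log n)^{1/2}$ and $\omega_n=n^{-a}+n^{-b}$.

### B.2 Conditions

**Assumption B.1.** The dimension $r$ is bounded. With probability tending to one, $(\widehat\pi,\widehat m,\widehat U)$ belongs to a deterministic family of numerical arrays that satisfy
$$\widehat\pi_i(u)\in[\epsilon/2,1],\qquad|\widehat m_i(u)|\le C,\qquad\|\widehat U_i\|\le C,\qquad P_n\widehat U\widehat U^\top=\mathrm{Id}_r.$$
For $0<\delta<1$, the family is covered by at most $C(n/\delta)^C$ balls of radius $\delta$ in the maximum norm.

As in Anonymous (2027), it is enough that this holds after a common nonsingular linear transformation of the $\widehat U_i$. Such a transformation leaves $\Lambda$ unchanged when $\widehat\Omega$ is invertible, and we show below that invertibility holds with probability tending to one.

**Assumption B.2.** For fixed $a,b>0$,
$$\max_{i,u}|\widehat\pi_i(u)-\pi_i(u)|=O_p(n^{-a}),\qquad\max_{i,u}|\widehat m_i(u)-\mu_i(u)|=O_p(n^{-b}).$$

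### B.3 Theoretical Results

**Lemma B.1.** *Under Assumptions A.1 and A.2, let $\mathcal F_n$ be a deterministic class of arrays $f=(f_i)$ of local functions with $|f_i|\le M_n$. Suppose it is covered by polynomially many balls of radius $M_n/n$ in the supremum norm. Then*
$$\sup_{f\in\mathcal F_n}|P_n(f-\mathbb Ef)|=O_p(M_n\gamma_nL_n).$$
*For a single array the factor $L_n$ can be omitted.*

**Proposition B.2.** *Under Assumptions A.1, A.2, B.1 and B.2 with $\eta<1$,*
$$\widehat h(u)-1=O_p(n^{-a}+\gamma_n),\qquad\widehat r(u)=O_p(n^{-b}+\gamma_n),\tag{B.3}$$
$$\widehat\tau_{\rm PIN}-\tau-P_nX=O_p(n^{-a-b}+\omega_n\gamma_nL_n+\gamma_n^2L_n^2),\tag{B.4}$$
$$\|\widehat s\|_+-\|X\|_+=O_p\{(d_n/n)^{1/2}(\omega_n+\gamma_nL_n)\}.\tag{B.5}$$
*Moreover, with probability tending to one,*
$$\Pi_n\le C_0\,(d_n/n)\max_i|Y_i-\widehat m_i(T_i)|,\tag{B.6}$$
*where $C_0$ depends only on $\epsilon$, $|\mathcal T|$ and the bound on $\|\widehat U_i\|$.*

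### B.4 Proof

*Proof of Lemma B.1.* We average over independent sets, as in Janson (2004), using the Caro–Wei random ordering. Let $k_i=\sum_jK_{ij}$. Order the nodes uniformly at random, and let $\mathcal I$ contain each node that precedes all its other $K$-neighbors. Then $\Pr(i\in\mathcal I)=1/k_i$, and the variables indexed by any realization of $\mathcal I$ are independent. Also,
$$\sum_i(f_i-\mathbb Ef_i)=\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}k_i(f_i-\mathbb Ef_i).$$
By Hoeffding's lemma and the triangle inequality, the sub-Gaussian norm of this sum is at most
$$CM_n\,\mathbb E_{\mathcal I}\Big(\sum_{i\in\mathcal I}k_i^2\Big)^{1/2}\le CM_n\Big(\sum_ik_i\Big)^{1/2}=CM_nn\gamma_n.$$
This proves the bound for one array. For the class, choose a member in each covering ball that meets it and apply a union bound. The approximation error is $O(M_n/n)=O(M_n\gamma_n)$. □

To apply the lemma to fitted arrays, restrict the family in Assumption B.1 to members whose two errors are at most $Mn^{-a}$ and $Mn^{-b}$. For large fixed $M$, this subfamily contains the fits with probability as close to one as desired. Every function used below is Lipschitz in the array entries, so its covering number is polynomial. Centering always refers to fixed members of the subfamily.

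*Proof of Proposition B.2.* **The first-order terms.** We have
$$\widehat h=P_n(I/\pi)+O_p(n^{-a})=1+O_p(\gamma_n+n^{-a}).$$
Next,
$$\widehat r=P_n\frac{I(Y-\mu)}{\pi}+P_n\Big[I\Big(\frac1{\widehat\pi}-\frac1\pi\Big)(Y-\mu)\Big]+O_p(n^{-b}).$$
Since $\mathbb E[I_i(Y_i-\mu_i)]=0$, Lemma B.1 bounds the two averages by $O_p(\gamma_n)$ and $O_p(n^{-a}\gamma_nL_n)$. This proves (B.3).

Apply (B.2) with $m=\mu$. Its first two terms are centered, and its third is uniformly $O_p(n^{-a-b})$. Thus
$$P_n\widehat\psi-\tau-P_nX=O_p(n^{-a-b}+\omega_n\gamma_nL_n).\tag{B.7}$$

**The second-order correction.** Block $u$ of the block-diagonal matrix $\widehat\Omega$ equals $P_n[\pi(u)\widehat U\widehat U^\top]+O_p(\gamma_nL_n)$. Because $\eta<1$, we have $\gamma_nL_n\to0$. So, with probability tending to one, $\widehat\Omega\succeq(\epsilon/2)\mathrm{Id}$ and every $\widehat h(u)\ge1/2$. On this event,
$$\max_{i,j}|\Lambda_{ij}|\le C\max_i|Y_i-\widehat m_i(T_i)|.\tag{B.8}$$

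By (B.3) and Lemma B.1, block $u$ of $P_n\widehat q$ is
$$P_n[\widehat U(1-I/\pi)]+O_p(n^{-a}+\gamma_n)=O_p(n^{-a}+\gamma_nL_n).$$
Block $u$ of $P_n\widehat p$ is
$$c(u)P_n[\widehat UI(Y-\mu)]+O_p(n^{-b})=O_p(n^{-b}+\gamma_nL_n).$$
Adding back the diagonal terms gives
$$\widehat\Delta=(P_n\widehat q)^\top\widehat\Omega^{-1}P_n\widehat p+O_p(n^{-1}),\qquad\max_i|\Lambda_{i\cdot}|=O_p(\omega_n+\gamma_nL_n).\tag{B.9}$$
Combining (B.1), (B.3), (B.7) and (B.9), and using $n^{-1}\le\gamma_n^2$, proves (B.4).

**The standard error.** The following bounds are uniform in $i$. The first term of $\widehat s_i$ differs from $\mu_i(t)-\mu_i(t')-\tau$ by $O_p(n^{-b})$. By (B.3), its second term differs from $c(T_i)\{Y_i-\mu_i(T_i)\}/\pi_i(T_i)$ by $O_p(\omega_n+\gamma_n)$. Its third term is controlled by (B.9). Therefore
$$\max_i|\widehat s_i-X_i|=O_p(\omega_n+\gamma_nL_n).$$
The triangle inequality for $\|\cdot\|_+$ and (1) give (B.5).

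Finally,
$$\{\operatorname{tr}(\Gamma K^+\Gamma K^+)\}^{1/2}\le d_n\|\Gamma\|_F\le4nd_n\max_{i,j}|\Lambda_{ij}|.$$
Together with (B.8), this proves (B.6). □

*Proof of Theorem 4.2.* We prove the general statement, of which (3) is the case $s=0$. Since $\gamma_n^2\le d_n/n\le Cn^{\eta-1}$, the three errors (B.4)–(B.6) are all
$$O_p\big(n^{-a-b}+n^{-\min(a,b)+(\eta-1)/2}L_n+n^{\eta-1}L_n^2\big)=o_p(n^{(s-1)/2}).$$
If $v_n\ge cn^{(s-1)/2}$, these errors are $o_p(v_n)$. Also, $nv_n/d_n\ge cn^{(1+s)/2-\eta}$, and this exponent is positive. Proposition A.1(i) gives part (i).

If the same lower bound holds for $\sigma_n$, then Proposition A.1(ii) and (B.4) give part (ii). □

## C Removing the Outcome Rate: Derivation, Conditions and Proof

### C.1 Derivation

Suppose $T_i$ is determined by the treatments in a set $E_i$. Let $V_i=\sum_{j\in E_i}H_j\{D_j-e_j(\beta)\}$. Differentiating the Bernoulli likelihood gives
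$$\nabla_\beta\pi_i=\mathbb E_\beta[I_iV_i],\qquad\nabla^2_\beta\pi_i=\mathbb E_\beta[(I_i-\pi_i)V_iV_i^\top].\tag{C.1}$$
Both derivatives are controlled by
$$\mathbb E_\beta\|V_i\|^2=\sum_{j\in E_i}\|H_j\|^2e_j(\beta)\{1-e_j(\beta)\}.$$
This quantity can remain bounded as the degree grows.

### C.2 Conditions

**Assumption C.1.** We have $\operatorname{logit}e_j=H_j^\top\beta_0$, where $H_j$ has fixed dimension and $\|H_j\|\le C$. The vector $\beta_0$ may depend on $n$. Moreover, $\max_i\sum_{j\in E_i}e_j(1-e_j)\le C$.

The last bound holds for $T_i=D_i$. For the treated-neighbor exposure it follows from overlap, since
$$\sum_jA_{ij}e_j\le-\log\pi_i(0)\le\log(1/\epsilon).$$
It likewise holds for the pair of these two exposures. It places no restriction on how outcomes depend on treatments within distance $R$.

**Assumption C.2.** The deterministic features $Z_i(u;\beta)$ have fixed dimension. They are uniformly bounded and uniformly Lipschitz in $\beta$ on a ball of fixed radius around $\beta_0$. At $\beta_0$,
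$$P_nZ(u)Z(u)^\top\succeq c\,\mathrm{Id},\qquad\nabla_\beta\log\pi_i(u;\beta_0)=M_uZ_i(u;\beta_0)\ \text{ for all }i,$$
for matrices with $\|M_u\|\le C$.

The first step of the proof shows that the tangent directions are themselves bounded and Lipschitz. They can therefore serve as features whenever their Gram matrix has eigenvalues bounded away from zero.

### C.3 Proof

*Proof of Theorem 4.3.* **Propagation of the coefficient error.** Changing a logit by $h$ changes $e(1-e)$ by a factor of at most $\exp|h|$. Thus both derivatives in (C.1) are uniformly bounded when $\|\beta-\beta_0\|\le1$. On a smaller ball of fixed radius, $\pi_i(u;\beta)\ge\epsilon/2$. There $1/\pi_i$ and $\log\pi_i$ have bounded first and second derivatives. Taylor's formula gives, uniformly in $i$,
$$\frac{\pi_i(u)}{\pi_i(u;\beta)}-1=-(\beta-\beta_0)^\top M_uZ_i(u;\beta_0)+O(\|\beta-\beta_0\|^2).\tag{C.2}$$

**The regression.** Put $x_n=n^{-a}+(d_n/n)^{1/2}$. The rate conditions give $x_n^2L_n=o(n^{-1/2})$.

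Fix $u$, write $Z_i=Z_i(u;\beta_0)$, and let $m_i^*=Z_i^\top\theta^*$. The vector $\theta^*$ is bounded, and the normal equations are
$$P_n[Z(\mu-m^*)]=0.\tag{C.3}$$
By the Lipschitz bounds and Lemma B.1,
$$\widehat G:=P_n[I\widehat Z\widehat Z^\top/\widehat\pi]=P_nZZ^\top+O_p(x_n).$$
So $\widehat G$ has a bounded inverse with probability tending to one. The fitted coefficient satisfies
$$\widehat G(\widehat\theta-\theta^*)=P_n\frac{I\widehat Z(Y-\widehat Z^\top\theta^*)}{\widehat\pi}=P_n\frac{IZ(Y-m^*)}{\pi}+O_p(x_n).$$
The last average has mean zero by (C.3), and hence is $O_p(\gamma_n)$. It follows that $\widehat\theta-\theta^*$ and $\max_i|\widehat m_i-m_i^*|$ are $O_p(x_n)$.

**The estimator.** Apply (B.2) with $m=m^*$. We use Lemma B.1 for the classes indexed by $(\beta,\theta)$ within distance $Mx_n$ of $(\beta_0,\theta^*)$. These classes are Lipschitz in a parameter of fixed dimension, so their covering numbers are polynomial.

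The third term of (B.2) is uniformly $O_p(x_n^2)$. The second is centered, and its average is $O_p(x_n\gamma_nL_n)$. Up to an error of the same order, the average of the first equals
$$P_n[(\pi/\widehat\pi-1)(\mu-m^*)].$$
This is $O_p(x_n^2)$ by (C.2) and (C.3). Summing over exposures gives
$$\widehat\tau_{\rm tan}-\tau=P_nX(m^*)+O_p(x_n^2L_n)=P_nX(m^*)+o_p(n^{-1/2}).$$

**The standard error.** In particular, $\widehat\tau_{\rm tan}-\tau=O_p(x_n)$. Hence $\max_i|\widehat\psi_i-\widehat\tau_{\rm tan}-X_i(m^*)|=O_p(x_n)$. By (1),
$$\widehat{\rm SE}_{\rm tan}=\|X(m^*)\|_++O_p(x_n^2)=\|X(m^*)\|_++o_p(n^{-1/2}).$$
The variables $X_i(m^*)$ are bounded and local, and $\eta<1/2$. Proposition A.1 completes the proof. □

## D Counterexample Design and Proof

All examples have $e_j=1/2$, $R=1$ and $b_n=2$. Put $\varepsilon_j=2D_j-1$. We use binary exposures and $(t,t')=(1,0)$.

Sections D.1–D.3 together prove Theorem 5.1. Their networks are disjoint unions of cliques, so $K^+=K$. They use $\widehat U_i\equiv1$. The definition of $\widehat h$ then gives $P_n\widehat q=0$, so $\widehat\Delta=O_p(n^{-1})$ by (B.9).

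### D.1 Large Neighborhoods: $\eta\ge1/2$

Fix integers $J$ and $h$, and let $p=2^{-h}$. Take $J$ cliques of size $k=\lfloor\sqrt n\rfloor$ and leave the other nodes isolated. Then $d_n=k$ and $\bar d_n\le J+1$.

Mark $h$ nodes in each clique. Let $\xi_g$ indicate that all marked nodes of clique $g$ are treated. Set $T_i=D_i$. An unmarked node of clique $g$ has outcome $Y_i=\varepsilon_i(\xi_g-p)$, and all other outcomes are zero.

Then $\mu\equiv0$ and $\tau=0$. The scores are $X_i=2(\xi_g-p)$ on unmarked clique nodes and zero elsewhere. Hence $n\sigma_n^2\to4Jp(1-p)>0$.

Use the exact fits $\widehat\pi=\pi$ and $\widehat m=0$, which satisfy Assumption B.2 for all $a,b$. With probability at least $1-Jp$, every $\xi_g$ is zero. On that event, Proposition B.2 with $(\eta,a,b)=(1/2,1,1)$ gives
$$\sqrt n\,\widehat\tau_{\rm PIN}=-2pJ+o_p(1),\qquad\sqrt n\,\widehat{\rm SE}_{\rm PIN}\le p(2\sqrt J+C_0)+o_p(1).$$
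The constant $C_0$ does not depend on $J$ or $p$. Choose $J$ so that $2J>z(2\sqrt J+C_0)$, and then $h$ so that $Jp\le\kappa$. The limiting coverage is at most $\kappa$.

### D.2 Product Bias: $a+b\le1/2$

We first describe a family used here and in D.3. Partition the nodes into cliques of size $k\ge2$. Let $\zeta_i$ be the product of all $\varepsilon_j$ in the clique of $i$. Writing $S_i=2T_i-1$, consider
$$\text{Design I: }(S_i,Y_i)=(\varepsilon_i,\zeta_i),\qquad\text{Design II: }(S_i,Y_i)=(\zeta_i,\varepsilon_i).$$
In both designs, $S_i$ and $Y_i$ are independent signs. Thus $\pi\equiv1/2$, $\mu\equiv0$ and $\tau=0$. The scores $X_i=2\varepsilon_i\zeta_i$ are centered and uncorrelated, so $\sigma_n^2=v_n^2=4/n$.

Take the fits
$$\widehat\pi_i(1)=1-\widehat\pi_i(0)=(1-\lambda_i)/2,\qquad\widehat m_i(0)=\widehat m_i(1)=-\nu_i.$$
Direct calculation gives
$$\widehat\psi_i=\frac{2(S_i+\lambda_i)(Y_i+\nu_i)}{1-\lambda_i^2},\qquad\widehat r(u)=P_n\frac{(1\pm S)(1\pm\lambda)(Y+\nu)}{1-\lambda^2},\tag{D.1}$$
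with plus signs for $u=1$ and minus signs for $u=0$.

Now let $a+b\le1/2$ and use Design I with $k=2$. Choose deterministic signs $x_i$ with $\sum_ix_i=0$, and set
$$\lambda_i=n^{-a}x_i,\qquad\nu_i=Mn^{a-1/2}x_i.$$
Assumption B.1 holds for large $n$, and Assumption B.2 holds because $1/2-a\ge b$.

By (D.1), each $\widehat r(u)$ has mean and standard deviation $O(n^{-1/2})$. Since $\widehat h(u)\xrightarrow{p}1$, equations (B.1) and (D.1) yield
$$\sqrt n\,\widehat\tau_{\rm PIN}=\sqrt nP_nX+2M+o_p(1)\xrightarrow{d}N(2M,4).$$
Propositions 4.1 and B.2 give $\sqrt n\,\widehat{\rm SE}_{\rm PIN}\xrightarrow{p}2$. Coverage therefore tends to $\Pr\{|N(M,1)|\le z\}$, which is at most $\kappa$ for large $M$.

### D.3 Overfitting: $\eta<1/2$ and $\min(a,b)\le\eta/2$

Here $\eta>0$. Let $k\to\infty$, and set
$$J=\lfloor\log_2k\rfloor,\qquad N=\lceil k^{1/\eta-1}/J\rceil,\qquad n=kJN.$$
Then $k\asymp n^\eta$. Arrange the cliques of size $k$ in $J$ groups of $N$. Let $\Xi_j$ be the sum of the $N$ clique signs $\zeta$ in group $j$. For nodes in that group, put $x_i=\operatorname{sign}\Xi_j$, with $\operatorname{sign}0=1$.

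If $a\le\eta/2$, use Design I with $\lambda_i=k^{-1/2}x_i$ and $\nu_i=0$. Otherwise $b\le\eta/2$, and we use Design II with $\lambda_i=0$ and $\nu_i=k^{-1/2}x_i$.

There are at most $2^J\le n$ possible fitted arrays, so Assumption B.1 holds. One fit is exact and the other has error $O(n^{-\eta/2})$, so Assumption B.2 holds. We may apply Proposition B.2 with exponent $\eta/2$ for the inexact fit and exponent $1$ for the exact fit.

In both designs, (D.1) gives
$$P_n\widehat\psi=\{1+o(1)\}\Big(P_nX+\frac{2\sqrt k}{n}\sum_{j=1}^J|\Xi_j|\Big).$$
Since $\mathbb E\Xi_j^2=N$ and $\mathbb E\Xi_j^4\le3N^2$, Hölder's inequality gives $\mathbb E|\Xi_j|\ge(N/3)^{1/2}$. Also, $\operatorname{Var}\sum_j|\Xi_j|\le JN$. Hence $\sum_j|\Xi_j|\ge J\sqrt N/2$ with probability tending to one. On that event, the second term in parentheses is at least $(J/n)^{1/2}$.

By (B.3), the middle term of (B.1) is
$$O_p\{(k^{-1/2}+\gamma_n)\gamma_n\}=O_p(n^{-1/2}),$$
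because $\gamma_n^2=k/n$ and $\eta<1/2$. Moreover, $P_nX=O_p(n^{-1/2})$. Thus $\sqrt n\,\widehat\tau_{\rm PIN}\xrightarrow{p}\infty$.

On the other hand, $v_n=2n^{-1/2}$, (B.5) and (B.6) give $\widehat{\rm SE}_{\rm PIN}=O_p(n^{-1/2})$. Coverage tends to zero. This completes the proof of Theorem 5.1. □

### D.4 The Uncorrected Kernel

*Proof of Proposition 5.2(i).* Form a component from seven layers of sizes $k,1,k,1,k,1,k$. Join all nodes in consecutive layers and include no other edges. Let $\xi$ and $\xi'$ be the treatment signs of the nodes in layers 2 and 6.

Give the nodes in layers $1,3,5,7$ the values $X_i=-\xi,\ \xi,\ \xi',\ -\xi'$, respectively, and give the other three nodes the value zero. These variables are local and sum to zero. Their contribution to $X^\top KX$ is
$$4k^2+2(-k^2+k^2\xi\xi'-k^2)=2k^2\xi\xi'.$$

Let $k\asymp n^\eta$. Put half the nodes in $N\asymp n/k$ such components, and leave the rest isolated with $X_i=\varepsilon_i$. Then
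$$\operatorname{Var}\sum_iX_i=n/2,\qquad X^\top KX=n/2+2k^2\sum_{g\le N}\xi_g\xi_g'.$$
Since $k^2\sqrt N\asymp(nk^3)^{1/2}\gg n$, the central limit theorem gives $\Pr(X^\top KX<0)\to1/2$. □

### D.5 Arbitrary Intervals

*Proof of Proposition 5.2(ii).* Take one clique of size $k=\lfloor n^\eta\rfloor$. Match the remaining nodes in pairs, leaving at most one isolated node with outcome zero. Set $T_i=D_i$ and use Design I on the pairs. Take $H_j=Z_i=1$ and $\beta_0=0$, so Assumptions C.1 and C.2 hold.

Choose $h$ with $p=2^{-h}<1-2\alpha$. Mark $h$ clique nodes, give them outcome zero, and let $\xi$ indicate that they are all treated. The other clique nodes have outcome zero in the first instance and $\varepsilon_i\xi$ in the second. The two estimands are $0$ and $2p(k-h)/n$.

In both instances, $m^*(1)=-m^*(0)$ is constant across nodes. The score of a paired node is therefore $2\varepsilon_i\zeta_i$ plus a constant. The pairs are independent of the clique, so $\liminf n\sigma_n^2(m^*)\ge4$. In the first instance, $m^*=0$ and $v_n^2(m^*)\le4/n$.

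Couple the instances through the same treatments and the same auxiliary randomness. Their data coincide when $\xi=0$. An interval valid in both thus contains both estimands, in the first instance, with probability at least $1-p-2\alpha-o(1)$. On that event its length is at least $2p(k-h)/n\ge cn^{\eta-1}$. □
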